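# A Cube-Root Law for Rounding Recurrent Schedules

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fractional schedule divides each time step among several arms, at rates that may vary arbitrarily over time. We prove that it can be rounded so that every arm accrues $1\pm O(\delta^{2/3})$ units of fractional service between any two consecutive pulls, where $\delta$ bounds that arm's own rate near those pulls. The constant does not depend on the horizon or on the other arms. For constant rates, every arm of frequency $1/p$ keeps its exact frequency and has all its delays within $O(p^{1/3})$ of $p$. Both bounds are optimal up to a constant factor. We also determine the integrality gap of recharging bandits with non-decreasing payouts and delays at least $m$: the worst-case relative loss is $m^{-2/3}$, up to a factor $O(\log^{1/3}m)$.**

There is a time for everything.

## I. Introduction

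Some actions pay off only when they are well spaced. A web page needs time to change before it is worth crawling again, and a lesson should be reviewed neither too soon nor too late. Immorlica and Kleinberg [10] modeled such decisions as *Recharging Bandits*, in which the payout of an arm depends on the delay since its last pull.

Algorithms for these problems usually solve a relaxation, which says how often to pull each arm, and then round it. An arm with frequency $1/p$ would like a pull every $p$ steps, but the arms compete for the same steps. We ask how evenly they can all be served at once. Keeping the cumulative counts accurate is not enough.

**Example I.1.** *Give each of $n$ arms frequency $1/n$, and repeat the sequence $1,2,\dots,n,n,\dots,2,1$. In every prefix, each arm is within one pull of its share. Yet the delays of arm 1 alternate between $2n-1$ and $1$.*

The *interleaved rounding* of [10] gives each arm an arithmetic progression with a random offset and merges the progressions. Its delays have standard deviation at most $\sqrt p$, which is the basis of the approximation scheme in that paper. It leaves open whether the square root is necessary and whether every delay can be controlled. It also requires constant frequencies, which the motivating applications need not have.

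**Example I.2.** *A student meets item $i$ at time $t_i$ and should then review it at rate $1/(t-t_i)$, so that reviews thin out as the item ages. Suppose the rates never sum to more than 1. No item has a period, and old items that need high relative precision share the timeline with new items whose rate is close to 1.*

We find the optimal precision in this generality.

*Time-varying rates:* Call the running sum of an arm's rates its *credit*. Ideally the arm accrues one unit of credit between consecutive pulls. Our main result, Theorem IV.1, rounds any fractional schedule so that this amount is always $1\pm O(\delta^{2/3})$, where $\delta$ is a local bound on the rate of that arm alone. In Example I.2, a review at age $a$ is followed by one at age $ea\pm O(a^{1/3})$.

*Constant rates:* Theorem IV.2 realizes any probability vector exactly, with no idle steps, so that all delays of an arm of frequency $1/p$ are $p\pm O(p^{1/3})$. The frequencies need not be small or comparable to one another. Theorem V.2 gives a matching lower bound for both rounding theorems, even when idling is allowed.

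*Integrality gaps:* A bound on the worst delay does not show that any payout must be lost, since bad delays could be rare. Theorem VI.2 shows that the same exponent governs payouts. For non-decreasing payouts and fractional solutions with delays at least $m$, rounding loses an $O(m^{-2/3})$ fraction of the value. On some instances every schedule loses an $\Omega(m^{-2/3}/\log^{1/3}m)$ fraction.

Our construction lets the offsets of interleaved rounding drift. If an arm of period $p$ may change each delay by $J$, it can reach any offset within $p/J$ pulls. Each choice of offset then affects only about $p/J$ pulls. The recently proved Komlós conjecture [7, 11] balances all the choices with error about $\sqrt{p/J}$, and this equals $J$ when $J=p^{1/3}$. To carry this out, we write each offset in binary, let the digits drift at different speeds, and fix them from coarse to fine. Digit-by-digit rounding goes back to Lovász, Spencer and Vesztergombi [14], and successive refinement of random delays to Leighton, Maggs and Rao [13].

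The rounding theorems are existence results, and we make no claim about running time. With time-varying rates, the schedule depends on future rates, may idle, and may pull an arm at a step where its rate is zero.

The closest earlier work falls into four groups.

*Recharging and blocking bandits:* For concave payouts and frequencies at most $1/m$, interleaved rounding loses at most an $m^{-1/2}$ fraction of the relaxation [10]. Basu et al. [2] obtained a $(1-1/e)$-approximation for step-function payouts. Papadigenopoulos, Caramanis and Shakkottai [15] extended it to all non-decreasing payouts by rounding the linear program that we study in §VI.

*Low-discrepancy and quasi-regular sequences:* Tijdeman [18] and Angel et al. [1] control counts on prefixes. Angel et al. raise the possibility of keeping all distances between occurrences of a symbol within 1 of their ideal values. Theorem V.2 rules this out with any constant in place of 1. Kempe, Schulman and Tamuz [12] studied the ratio of the longest delay to the shortest. Frisch, Hann-Caruthers and Vahidi Ferdowsi [4] showed that this ratio can be made to approach 1 as the largest frequency tends to 0. Theorem IV.2 makes it $1+O(x_i^{2/3})$ for each symbol of frequency $x_i$, whatever the other frequencies are.

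*One-sided constraints:* Pinwheel scheduling [8] and bamboo garden trimming [6] bound delays only from above, at constant rates. Gąsieniec et al. [6] achieve relative error $O(\sqrt\delta)$, where $\delta$ is the largest frequency. A recent preprint [16] treats large periods by cancelling harmonics among tasks with nearby frequencies. These problems allow a task to be served well above its frequency, so our lower bounds do not apply to them. We claim no improvement for their density thresholds.

*Time-varying demand:* Random offsets are also used in online cup games [3]. In broadcast scheduling, Gandhi et al. [5] and Im and Sviridenko [9] round time-varying fractional schedules while retaining a constant fraction of the throughput. We know of no earlier rounding of general time-varying rates in which the error of every delay tends to zero with $\delta$, uniformly in the horizon.

## II. Model

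There is a finite set $\mathcal N$ of arms. A *schedule* is a function $\iota:\mathbb Z\to\mathcal N\cup\{\perp\}$, where $\perp$ denotes an idle step. A *delay* of an arm is the distance between two of its consecutive pulls.

A *fractional schedule* consists of rates $x_i(t)\ge0$ with $\sum_i x_i(t)\le1$ for every $t\in\mathbb Z$. A finite or one-sided horizon is represented by setting the rates outside it to zero. The *credit* of arm $i$ is defined by $X_i(0)=0$ and $X_i(t)-X_i(t-1)=x_i(t)$. Step $t$ *owns* the interval $(X_i(t-1),X_i(t)]$. We write $\rho_i(y)$ for the step that owns $y$, if there is one.

**Definition II.1.** *An* envelope *for arm $i$ is a function $\delta_i:\mathbb R\to(0,1]$ such that $\ln\delta_i$ is 1-Lipschitz and $\delta_i(y)\ge x_i(t)$ whenever $t$ owns $y$. We write $\varepsilon_i=\delta_i^{2/3}$.*

Any constant in $(0,1]$ that bounds the arm's rates is an envelope. In Example I.2 we may take $\delta_i(y)=\min\{1,e^{1-y}\}$. We often use that $\varepsilon_i$ changes by a factor less than 2 over a unit distance. All implied constants are absolute.

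Our main tool is due to Guo, Fang and Lu [7]. Because it is recent, the Appendix reproduces the short proof of Karingula and Lovett [11].

**Theorem II.2** (Komlós conjecture)**.** *For any vectors $v_1,\dots,v_r\in\mathbb R^d$ of Euclidean norm at most 1, there are signs $\sigma_k\in\{\pm1\}$ with $\|\sum_k\sigma_kv_k\|_\infty\le29$.*

By compactness, this also holds for countably many vectors in $\ell_2$, provided that each coordinate is nonzero in only finitely many of them.

## III. Drifting Offsets

Fix a fractional schedule, envelopes for it, and a parameter $A\ge0$. Put
$$\eta_i(y)=\min\{A\varepsilon_i(y),\,1/2\}.$$
This function is $\frac13$-Lipschitz. We will place *marks* on the credit axis of arm $i$ with average density $1-\eta_i$. A mark at $y$ requests a pull while the credit passes from $y$ to $y+\eta_i(y)$. For finite intervals $Q,Q'$ of steps, define
$$R_i(Q,Q')=\{y:\ \rho_i(y)\in Q,\ \ \rho_i(y+\eta_i(y))\in Q'\}.$$
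This is a bounded interval, because $y+\eta_i(y)$ is increasing. Our goal is to control the total number of marks in these intervals.

We describe the marks of one arm and drop its index. Let $\psi$ be the trapezoid function that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is linear in between. For each *level* $j\ge1$ and each $b\in\mathbb Z$, put
$$\lambda_j=100\cdot2^{-5j/6},\qquad g_{j,b}(y)=\psi\Big(\frac1{\lambda_j}\int_0^y\varepsilon\ -\ 2b\Big).$$
The *support* of $g_{j,b}$ is the open interval on which it is positive. The integral of $\varepsilon$ over the support is at most $4\lambda_j$, with equality if the support is bounded and nonempty. Within a level, supports with the same parity of $b$ are disjoint, and at every $y$ some $g_{j,b}$ equals 1.

Draw independent fair signs $\sigma_{j,b}$, separately for each arm, and define the *phase*
$$\theta(y)=\int_0^y(1-\eta)\ +\ \sum_{j\ge1}2^{-j}\sum_b\sigma_{j,b}\,g_{j,b}(y).$$
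For $k\in\mathbb Z$, the $k$th mark is the point at which $\theta=k$.

**Lemma III.1.**

1) *For any values $\sigma_{j,b}\in[-1,1]$, the phase is Lipschitz, with $\frac14\le\theta'\le\frac54$ and $|\theta'-1|\le(A+1)\varepsilon$ almost everywhere.*
2) *The expected number of marks in a bounded interval $R$ is $\int_R(1-\eta)$.*
3) *If any signs of levels at most $j$ are fixed, the expected number of marks in $R$ is at most $2^j|R|$.*

*Proof:* The double sum has slope at most $\sum_j2\cdot2^{-j}\varepsilon/\lambda_j\le\varepsilon/4$ in absolute value. This gives 1).

Fix $y$, and in each level above $j$ select one function that equals 1 at $y$. The selected terms sum to a uniform variable on $[-2^{-j},2^{-j}]$, independent of all other signs.

Taking $j=0$ shows that $\theta(y)$ is uniform modulo 1. Hence $\mathbb E\lfloor\theta(y)\rfloor=\int_0^y(1-\eta)-\frac12$. The number of marks in $(y,y']$ is $\lfloor\theta(y')\rfloor-\lfloor\theta(y)\rfloor$, so 2) follows.

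Under the conditioning in 3), $\theta(y)$ modulo 1 has density at most $2^{j-1}$. The phase increases by at most $\frac54|R|$ across $R$, which gives 3). ∎

Call a sign *long* if its support has length at least 1, and *short* otherwise. We fix the long signs in rounds, in increasing order of level, and leave the short signs random. Each level has two rounds, one for each parity of $b$. A round fixes the corresponding long signs of all arms together. At any stage, let $\mu_i(R)$ be the expected number of marks of arm $i$ in $R$, given the signs fixed so far.

Consider the start of a round of level $j$. Let $v$ be a sign to be fixed in it, belonging to arm $i$ and having support $Y_v$. Define
$$F_v(y)=\tfrac12\Big(\mathbb E\big[\lfloor\theta_i(y)\rfloor\mid\sigma_v=1\big]-\mathbb E\big[\lfloor\theta_i(y)\rfloor\mid\sigma_v=-1\big]\Big).$$
Let $c_v$ be the signed measure with $c_v((y,y'])=F_v(y')-F_v(y)$. Each value $\theta_i(y)$ depends on at most one sign of the round. The round therefore changes $\mu_i$ by exactly $\sum_v\sigma_vc_v$, summed over the signs of arm $i$ in that round.

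A *dyadic interval* of steps has the form $(kL,(k+1)L]$, where $L\in\{1,2,4,\dots\}$. Associate with $v$ the vector
$$\mathbf c_v=\left(\frac{c_v(R_i(Q,Q'))}{(|Q|\,|Q'|)^{1/6}}\right)_{Q,Q'\text{ dyadic}}.$$
The same coordinates and weights are used for every arm. This is what lets arms with very different rates be balanced together.

**Lemma III.2.** *A long sign of level $j$ satisfies $\|\mathbf c_v\|_2^2=O(2^{-j/6})$.*

*Proof:* We drop the index $i$. Flipping $\sigma_v$ changes the phase by at most 1, so $0\le F_v\le\frac12$. Together with Lemma III.1, this gives
$$|c_v(R)|\le\min\{1,2^j|R|\}\tag{1}$$
for every interval $R$. The total variation measure $|c_v|$ is carried by $Y_v$. It gives mass at most 2 to any unit interval, since marks are at least $4/5$ apart. Split $Y_v$ into pieces with lengths between $\frac12$ and 1. Summing over the pieces gives
$$\int\varepsilon\,d|c_v|\le8\int_{Y_v}\varepsilon\le32\lambda_j.\tag{2}$$

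Let $|Q|=L$, $|Q'|=L'$ and $y\in R=R(Q,Q')$. Choose an interval $S\subseteq R$ that contains $y$ and has length $\min\{1,|R|\}$. At most $L$ steps own points of $S$, and each has rate at most $e\delta(y)$. So $|S|\le eL\delta(y)$.

The image of $S$ under $z\mapsto z+\eta(z)$ has length at least $\frac23|S|$. It lies within distance $\frac32$ of $y$ and is owned by at most $L'$ steps. So $|S|\le\frac32e^{3/2}L'\delta(y)$. With $a(y)=7\cdot2^j\delta(y)$, inequality (1) now yields
$$|c_v(R)|\le\min\{1,\,a(y)L,\,a(y)L'\}\qquad\text{for every }y\in R.$$

For fixed $L$ and $L'$, the intervals $R(Q,Q')$ are disjoint. Using $c_v(R)^2\le|c_v(R)|\cdot|c_v|(R)$, we obtain
$$\|\mathbf c_v\|_2^2\le\int\sum_{L,L'}\frac{\min\{1,a(y)L,a(y)L'\}}{(LL')^{1/3}}\ d|c_v|(y),$$
where $L$ and $L'$ range over powers of two. Summing over the larger of the two first bounds the integrand by
$$O\Big(\sum_LL^{-2/3}\min\{1,a(y)L\}\Big)=O\big(a(y)^{2/3}\big)=O\big(2^{2j/3}\varepsilon(y)\big).$$
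By (2), the integral is $O(2^{2j/3}\lambda_j)=O(2^{-j/6})$. ∎

**Proposition III.3.** *There is a random choice of all long signs with the following properties. The first two hold for every outcome.*

1) *For every interval $I$ of $L$ steps,*
$$\Big|\sum_i\mu_i(R_i(I,I))-\sum_i\int_{R_i(I,I)}(1-\eta_i)\Big|\le C_1L^{1/3},$$
*where $C_1$ is an absolute constant, independent of $A$.*
2) *Each arm has points $(y_k)_{k\in\mathbb Z}$ such that, for all values of the short signs, its $k$th mark lies within $\varepsilon(y_k)$ of $y_k$. The difference $y_{k+1}-y_k$ lies in $[\frac45,4]$ and equals $1+O((A+1)\varepsilon(y_k))$. If $A=0$, then $|y_k-k|\le2$.*
3) *$\mathbb E\,\mu_i(R)=\int_R(1-\eta_i)$ for every bounded interval $R$.*

*Proof:* In one round, a coordinate $(Q,Q')$ is nonzero for at most two signs per arm, because $Y_v$ must contain an endpoint of $R_i(Q,Q')$. Theorem II.2 and Lemma III.2 therefore give signs that change every sum $\sum_i\mu_i(R_i(Q,Q'))$ by $O(2^{-j/12}(|Q||Q'|)^{1/6})$. Use either these signs or their negatives, according to a fair coin.

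Only finitely many long supports meet a given bounded interval, since $\lambda_j\to0$ and $\varepsilon$ is locally bounded below. So each $\mu_i(R)$ is a martingale that stops changing after a fixed number of rounds. This proves 3).

The total change for a dyadic pair is $O((|Q||Q'|)^{1/6})$. Partition $I$ into dyadic intervals, at most two of each length, and sum over all pairs of them. The resulting error is $O\big((\sum_{2^h\le L}2^{h/6})^2\big)=O(L^{1/3})$, which proves 1).

For 2), let $\theta^*$ be the phase with all short signs replaced by zero, and define $y_k$ by $\theta^*(y_k)=k$. The bounds on $y_{k+1}-y_k$ follow from Lemma III.1. The bound for $A=0$ holds because the double sum in the phase is at most 2 in absolute value.

If a short support of level $j$ contains $y$, then $4\lambda_j\le2\varepsilon(y)$, so $2^{-j}\le\varepsilon(y)/200$. Summing over such signs gives $|\theta(y)-\theta^*(y)|\le\varepsilon(y)/50$. As $\theta'\ge\frac14$, the $k$th mark is within $\varepsilon(y_k)$ of $y_k$. ∎

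## IV. Rounding Theorems

**Theorem IV.1.** *There is an absolute constant $C$ such that every fractional schedule, with any envelopes, has a random rounding with the following properties. For an arm $i$ and steps $s<t$, write $w=X_i(t)-X_i(s)$ and $\epsilon=\delta_i(X_i(s))^{2/3}$.*

1) *In every outcome, if $w\ge1+C\epsilon$, then $i$ is pulled in $(s,t]$.*
2) *In every outcome, if $s$ and $t$ are consecutive pulls of $i$, then $|w-1|\le C\epsilon$.*
3) *Arm $i$ is pulled in $(s,t]$ with probability at least $\min\{1,w\}-C\epsilon$.*

*Proof:* Apply Proposition III.3 with $A=4C_1$. Choose an integer $L_0$ such that $C_1L^{1/3}\le L/4+L_0$ for all $L\ge0$.

*Every interval has room.* Let $I$ be an interval of $L$ steps, and put $\gamma=\frac14\min\{1,AL^{-2/3}\}$. Let $w_i$ be the credit that arm $i$ accrues during $I$. We claim that
$$\int_{R_i(I,I)}(1-\eta_i)\le(1-\gamma)w_i.$$
If $w_i\ge1$, at least half of this credit comes from steps of rate at least $1/(2L)$. On the points those steps own, $\eta_i\ge2\gamma$, and the claim follows.

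If $w_i<1$, some step of $I$ has rate at least $w_i/L$. So $\delta_i\ge w_i/(eL)$ on all points owned by $I$, which gives $\eta_i\ge2\gamma w_i$ there. The last $2\gamma w_i$ units of this credit are then excluded from $R_i(I,I)$, and the claim follows again.

Since $\sum_iw_i\le L$, Proposition III.3 gives
$$\sum_i\mu_i(R_i(I,I))\le L-\tfrac14\min\{L,AL^{1/3}\}+C_1L^{1/3}\le L+L_0.\tag{3}$$

*Assigning marks to steps.* Consider mark $k$ of an arm, and put $y_k^\pm=y_k\pm\varepsilon(y_k)$. Call the mark *live* if both $y_k^-$ and $y_k^++\eta(y_k^+)$ have owners. Its *window* is then the finite interval of steps
$$\big[\,\rho(y_k^-),\ \ \rho(y_k^++\eta(y_k^+))+L_0\,\big].$$
Suppose this window lies within $L+L_0$ consecutive steps, and let $I$ consist of the first $L$ of them. Then the mark belongs to $R_i(I,I)$ for all values of the short signs, so it contributes 1 to the left side of (3).

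Thus no interval contains more windows than steps. Since the windows are finite intervals, Hall's theorem assigns each live mark its own step within its window. Take the lexicographically first such assignment, pull the corresponding arms, and leave the other steps idle.

The last $L_0+1$ steps of a window own only points within $O(1)$ of $y_k$, so their rates are $O(\delta(y_k))$. Hence, for an absolute constant $C_2$, the interval
$$V_k=[\,y_k-C_2\varepsilon(y_k),\ y_k+C_2\varepsilon(y_k)\,]$$
contains $y_k^-$, contains $y_k^++\eta(y_k^+)$, and, if the mark is live, contains the arm's credit at the assigned step. In particular,
$$V_k\subset(X_i(s),X_i(t))\ \Longrightarrow\ \text{mark $k$ is live and is served in }(s,t].\tag{4}$$

*The three properties.* Let $k$ be least with $\min V_k>X_i(s)$. Then $\min V_{k-1}\le X_i(s)$, so both $y_{k-1}$ and $y_k$ are within $O(1)$ of $X_i(s)$. It follows that $\max V_k\le X_i(s)+1+O(\epsilon)$, and (4) gives 1).

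Let $s$ and $t$ be consecutive pulls. By 1), $X_i(t-1)-X_i(s)\le1+O(\epsilon)$. The envelope then gives $x_i(t)=O(\epsilon)$, so $w\le1+O(\epsilon)$. The two pulls serve different marks $k$ and $k'$, both within $O(1)$ of $X_i(s)$. Therefore $w\ge|y_k-y_{k'}|-O(\epsilon)\ge1-O(\epsilon)$, which gives 2).

For 3), put $D=8C_2+A+1$ and
$$R=\big(X_i(s)+D\epsilon,\ \ X_i(s)+\min\{1,w\}-D\epsilon\big].$$
We may assume that $R$ is nonempty. The phase increases by less than 1 across $R$, so $\mu_i(R)\le1$. If $\mu_i(R)>0$, then some mark $k$ can lie in $R$. This mark has $\varepsilon(y_k)\le4\epsilon$, so (4) applies to it. The probability of a pull in $(s,t]$ is therefore at least
$$\mathbb E\,\mu_i(R)=\int_R(1-\eta_i)\ge\min\{1,w\}-O(\epsilon).\qquad∎$$

When the rates are constant, we can avoid idling by changing the clock instead of thinning the marks.

**Theorem IV.2.** *Let $x_i>0$ with $\sum_ix_i=1$, and put $p_i=1/x_i$. There is a schedule without idle steps in which each arm $i$ has limiting frequency $x_i$ and all its delays are $p_i+O(p_i^{1/3})$.*

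*Proof:* Apply Proposition III.3 with $x_i(t)=\delta_i(y)=x_i$ and $A=0$, and fix an outcome. Let $M(0)=0$, and let $M(t)-M(t-1)$ be the expected number of marks owned by step $t$, over the short signs. Then
$$|M(t)-M(s)-(t-s)|\le C_1|t-s|^{1/3}.\tag{5}$$

Divide $(M(t-1),M(t)]$ among the marks, giving each a length equal to the probability that $t$ owns it. Every mark receives total length 1. Join a mark to an integer $z$, with weight equal to the length it receives in $(z-1,z]$. This defines a locally finite bipartite graph in which the weights at every vertex sum to 1. Hall's condition holds on both sides, so the graph has a perfect matching. The matching is our schedule.

Fix an arm, write $p=p_i$, and let its $k$th mark be matched to $z_k$. Every step that can own this mark is within $O(p^{1/3})$ of $t_k=\lceil py_k\rceil$. Also $t_{k+1}-t_k=p+O(p^{1/3})$. By (5),
$$z_k=M(t_k)+O(p^{1/3}),\qquad z_{k+1}-z_k=p+O(p^{1/3}).$$
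If $p$ exceeds an absolute constant, the $z_k$ are increasing and their differences are the delays. Otherwise the sequence passes from $-\infty$ to $\infty$ in bounded increments, so all delays are $O(1)$. Finally, $y_k=k+O(1)$ and (5) give $z_k/k\to p$. ∎

## V. Lower Bounds

The hard instances have many identical arms and a few arms with scattered frequencies. The identical arms cannot compensate for the fluctuations of the others without becoming irregular themselves.

Let $q\le P$ be large integers, let $N=8q$, and let $V\subseteq\{1,\dots,q\}$ with $|V|\ge q/2$. Each $j\in V$ is a *special* arm with $\alpha_j=\frac12+j/N$. There are also $\lfloor P-\sum_{j\in V}\alpha_j\rfloor$ *bulk* arms with $\alpha_i=1$. Arm $i$ has rate $\alpha_i/P$. There are at most $2P$ arms, and $P-1<\sum_i\alpha_i\le P$.

Given a schedule, place step $t$ at time $t/P$. Let $\vartheta_i$ be the piecewise linear function that takes consecutive integer values at consecutive pulls of arm $i$. We consider only schedules in which each arm is pulled infinitely often in both directions or is never pulled. In the latter case, set $\vartheta_i=\frac12$. Write $\chi(y)=e^{2\pi\sqrt{-1}\,y}$.

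**Lemma V.1.** *There are numbers $\frac12\le a_j=O(1)$ such that $f(\tau)=\sum_{j\in V}a_j\chi(\vartheta_j(\tau))$ satisfies, for every real $\tau$,*
$$|f(\tau)|=O\Big(1+\sum_iE_i(\tau)\Big),\qquad E_i(\tau)=\int\frac{|\vartheta_i'(u)-\alpha_i|}{(1+|u-\tau|)^2}\,du.$$

*Proof:* Fix a Schwartz function $\varphi\ge0$ whose Fourier transform $\hat\varphi$ is real, vanishes outside $(-\frac14,\frac14)$, and is at least 1 on $[-\frac18,\frac18]$. For example, let $\hat\varphi$ be a multiple of the self-convolution of a smooth even bump that is positive exactly on $(-\frac18,\frac18)$. For $\nu\in\{0,\frac12\}$, put
$$K_\nu(u)=\varphi(u-\tau)\,\chi(-\nu(u-\tau)).$$

Consider the points at which a linear function $\ell$ of slope $\alpha>0$ is an integer. By Poisson summation, the sum of $K_\nu$ over these points is
$$\alpha\sum_{h\in\mathbb Z}\hat\varphi(\nu-h\alpha)\,\chi(h\ell(\tau)).\tag{6}$$

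Compare the pulls of arm $i$ with the points given by $\ell(u)=\vartheta_i(\tau)+\alpha_i(u-\tau)$. Integration by parts bounds the difference between the two sums of $K_\nu$ by
$$\int|K_\nu'|\cdot\big|\lfloor\vartheta_i\rfloor-\lfloor\ell\rfloor\big|.$$
On $[\tau+k,\tau+k+1]$ we have $|\vartheta_i-\ell|\le D_k$, where $D_k=\int_{|u-\tau|\le|k|+1}|\vartheta_i'-\alpha_i|$. On that interval, the difference of the floors is at most $\lfloor\ell+D_k\rfloor-\lfloor\ell-D_k\rfloor$ in absolute value. The integral of this bound is at most $2D_k/\alpha_i\le4D_k$. Since $|K_\nu'|=O((1+|k|)^{-3})$ there, the two sums differ by $O(E_i(\tau))$.

For $\nu=0$, expression (6) equals $\alpha_i\hat\varphi(0)$ for arm $i$ and $P\hat\varphi(0)$ for the set of all steps. So the sum of $K_0$ over idle steps is $O(1+\sum_iE_i(\tau))$. Because $|K_{1/2}|=K_0$, the same bound holds for the sum of $K_{1/2}$ over idle steps.

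For $\nu=\frac12$, expression (6) vanishes for the set of all steps and for each bulk arm. For a special arm it equals $a_j\chi(\vartheta_j(\tau))$, with $a_j=\alpha_j\hat\varphi(\frac12-\alpha_j)$. The pulls and the idle steps partition all steps, so the lemma follows. ∎

For the rest of the paper, write
$$f(\tau)=\sum_{j\in V}z_j(\tau)\chi(\alpha_j\tau),\qquad z_j(\tau)=a_j\chi(\vartheta_j(\tau)-\alpha_j\tau).$$
Then $|z_j|=a_j$ and $|z_j'|=O(|\vartheta_j'-\alpha_j|)$. The functions $\chi(\alpha_j\tau)$ are orthonormal for the uniform probability measure on any interval of length $N$.

**Theorem V.2.** *For every large $P$ there are constant rates $x_i\in(\frac1{2P},\frac1P]$, with sum at most 1, such that the following holds. If a schedule pulls every arm infinitely often in both directions, and all delays of each arm $i$ lie in $[(1-\epsilon)/x_i,(1+\epsilon)/x_i]$, then $\epsilon=\Omega(P^{-2/3})$.*

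*Proof:* Take $q=\lfloor P^{2/3}\rfloor$ and $V=\{1,\dots,q\}$. We may assume $\epsilon\le\frac12$. Then $|\vartheta_i'-\alpha_i|\le2\epsilon$, and Lemma V.1 gives $|f|=O(1+\epsilon P)$. On $[0,N]$,
$$f(\tau)=\sum_jz_j(0)\chi(\alpha_j\tau)+\int_0^N\mathbf 1[u<\tau]\sum_jz_j'(u)\chi(\alpha_j\tau)\,du.$$
By orthonormality and Minkowski's inequality, the root mean square of $f$ on $[0,N]$ is at least $\sqrt q\,(\frac12-O(\epsilon N))$. For a small constant $c$ and large $P$, the two bounds are incompatible with $\epsilon\le cP^{-2/3}$. ∎

The theorem also applies to one-sided schedules, by taking a limit of shifts. To make the rates sum to exactly 1, add one more arm and treat its pulls as idle steps.

To bound payouts, we need the mean of $|f|$ to be large, rather than its root mean square. This requires an unstructured set $V$. We find one by counting, using Maurey's sampling argument [17].

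**Lemma V.3.** *There is $c>0$ such that, for all large $q$, some $V$ with $|V|\ge q/2$ has the following property. Every function $g(\tau)=\sum_{j\in V}w_j\chi(\alpha_j\tau)$ with all $|w_j|\ge\frac12$ has mean absolute value at least $c\sqrt q$ on every interval of length $N$.*

*Proof:* It suffices to bound the mean over $\tau\in\{1,\dots,N\}$, since translating $g$ preserves each $|w_j|$. Let $\gamma$ be a small constant and put $c=\gamma/8$. Suppose that $V$ fails, with witness $g$, and set $w_j=0$ for $j\notin V$.

For all $j\le q$ we have $w_j=\frac1N\sum_\tau g(\tau)\chi(-\alpha_j\tau)$. So $w$ is in the convex hull of the $4N$ vectors
$$2c\sqrt q\,\zeta\cdot(\chi(-\alpha_j\tau))_{j\le q},\qquad\zeta^4=1,\quad1\le\tau\le N.$$
Sample $k=\lceil\gamma q\rceil$ of these vectors independently, each with mean $w$. Some outcome has an average $\tilde w$ with $\|\tilde w-w\|_2^2\le4c^2q^2/k\le\gamma q/16$. Then $V$ differs from $\{j:|\tilde w_j|\ge\frac14\}$ in at most $\gamma q$ elements.

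The number of failing sets is therefore at most
$$\binom{4N+k}{k}\sum_{h\le\gamma q}\binom qh=2^{O(\gamma\log(1/\gamma)\,q)}.$$
For small $\gamma$ and large $q$, this is less than $2^{q-1}$. At least $2^{q-1}$ sets have $|V|\ge q/2$. ∎

## VI. Recharging Bandits

Now let a pull of arm $i$ after delay $d$ pay $H_i(d)\ge0$. Play begins at step 1, and first delays are measured from time 0. The value of a schedule is the limit superior of its average payout.

For concave non-decreasing $H_i$ with $H_i(0)=0$, the relaxation of [10] assigns value $x_iH_i(1/x_i)$ to an arm of frequency $x_i$. Here $H_i$ is interpolated linearly.

**Corollary VI.1.** *For any positive frequencies with sum at most 1, a single schedule earns at least $(1-O(x_i^{2/3}))\,x_iH_i(1/x_i)$ per step from every arm $i$, simultaneously for all such payout functions.*

*Proof:* Assign any unused frequency to a dummy arm and apply Theorem IV.2. Every delay $d$ of arm $i$ is at most $p'=p_i+O(p_i^{1/3})$, where $p'\ge p_i$. So $H_i(d)/d\ge H_i(p')/p'\ge H_i(p_i)/p'$. ∎

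For payouts that are only non-decreasing, the relaxation of [15] has a variable $x_{id}$ for the frequency of pulling arm $i$ at delay $d$:
$$\max\ \sum_{i,d}H_i(d)\,x_{id}\quad\text{subject to}\quad\sum_{i,d}x_{id}\le1,\qquad\sum_dd\,x_{id}\le1\ \ \forall i,\qquad x\ge0.\tag{7}$$
Call a feasible solution *$m$-slow* if it has finite support and uses only delays $d\ge m$.

**Theorem VI.2.** *For non-decreasing payouts, every $m$-slow solution of (7) can be rounded to a schedule with at least a $1-O(m^{-2/3})$ fraction of its value. For every large $m$, there is an instance with an $m$-slow solution of which every schedule obtains at most a*
$$1-\Omega\big(m^{-2/3}/\log^{1/3}m\big)$$
*fraction.*

*Proof:* For the rounding, restrict (7) to the support of the given solution. In the variables $d\,x_{id}$, the feasible region is a product of simplices cut by one halfspace. At an optimal vertex, every arm but at most one is either unused or uses a single delay $d_i$ at frequency $1/d_i$. Give the exceptional arm the delay in its support that maximizes $H_i(d)/d$. The value does not decrease, and now $\sum_i1/d_i\le1+1/m$.

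We may assume that $m$ is large. Put $p_i=(1+C'm^{-2/3})d_i$ for a large constant $C'$, and apply Theorem IV.2, adding a dummy arm if needed. Every delay of arm $i$ is at least $d_i$, so the arm earns at least $H_i(d_i)/p_i$ per step. This proves the first statement.

For the second, use the arms of §V with $P=m$, with $q=\lfloor(P/\log P)^{2/3}\rfloor$, and with $V$ from Lemma V.3. Put $d_i=\lceil P/\alpha_i\rceil$. Arm $i$ pays nothing at delays below $d_i$. At all other delays it pays $d_i/n_i$, where $n_i$ is the number of arms of its kind, bulk or special. The solution $x_{i,d_i}=1/d_i$ is $m$-slow and has value 2.

Suppose a schedule has value greater than $2-\epsilon$. Take a prefix whose average payout exceeds $2-\epsilon$, delete its unpaid pulls, and repeat it periodically. All delays of arm $i$ are now at least $d_i$, so $\vartheta_i'\le P/d_i\le\alpha_i$. Within each kind, the arms fall short of frequency $1/d_i$ by an average fraction of at most $\epsilon$. Also $\alpha_i-P/d_i\le1/P$. Writing $\langle\cdot\rangle$ for time averages and $\epsilon'=\epsilon+1/P$, we get
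$$\sum_i\langle|\vartheta_i'-\alpha_i|\rangle\le2\epsilon'P,\qquad\sum_{j\in V}\langle|\vartheta_j'-\alpha_j|\rangle\le\epsilon'q.\tag{8}$$
Lemma V.1 and the first inequality give $\langle|f|\rangle=O(\epsilon'P)$.

For a lower bound on $\langle|f|\rangle$, consider an interval $[\tau_0,\tau_0+N]$. Let $v_j$ be the total variation of $z_j$ on it, and put $h_j(\tau)=z_j(\tau)-z_j(\tau_0)$. Then $|h_j|=O(\min\{1,v_j\})$. For $j\ne l$, integration by parts gives
$$\Big|\frac1N\int_{\tau_0}^{\tau_0+N}h_j\overline{h_l}\ \chi\big((j-l)\tau/N\big)\,d\tau\Big|=O\Big(\frac{v_j+v_l}{|j-l|}\Big).$$
Hence $\sum_jh_j(\tau)\chi(\alpha_j\tau)$ has mean square $O(\log q\cdot\sum_jv_j)$ on this interval. The rest of $f$ is $\sum_jz_j(\tau_0)\chi(\alpha_j\tau)$, which has mean absolute value at least $c\sqrt q$ by Lemma V.3.

By (8), the average of $\sum_jv_j$ over $\tau_0$ is $O(\epsilon'q^2)$. The Cauchy–Schwarz inequality now gives
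$$c\sqrt q-O\big(q\sqrt{\epsilon'\log q}\,\big)\ \le\ \langle|f|\rangle\ =\ O(\epsilon'P).$$
So either $\epsilon'=\Omega(1/(q\log q))$ or $\epsilon'=\Omega(\sqrt q/P)$. Both bounds are $\Omega(P^{-2/3}/\log^{1/3}P)$. Since $\epsilon'-\epsilon=1/P$, the same bound holds for $\epsilon$. ∎

## Appendix: Proof of Theorem II.2

This argument is due to Karingula and Lovett [11], simplifying [7]. For a distribution $\pi$ on $\mathbb R^d$, let $\Delta(\pi,w)$ be the total variation distance between $\pi$ and its translate by $w$.

*Claim.* If $\pi$ has finite support and mean $\bar z$, and $\Delta(\pi,6v_k)\le\frac13$ for $k=1,\dots,r$, then some signs put $\bar z+\sum_k\sigma_kv_k$ in the convex hull of its support.

We induct on $r$, in all dimensions at once. The case $r=0$ is immediate. Define a distribution on $\mathbb R^d\times\{0,1\}$ by
$$\pi'(z,0)=\tfrac12\max_\pm\pi(z\pm3v_r),\qquad\pi'(z,1)=\tfrac12\min_\pm\pi(z\pm3v_r).$$
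Its mean is $(\bar z,\beta)$, where $\beta=\frac12(1-\Delta(\pi,6v_r))\ge\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $\Delta(\pi',(6v_k,0))\le\frac13$. By induction, for some signs, $(\bar z+\sum_{k<r}\sigma_kv_k,\ \beta)$ is a convex combination of support points of $\pi'$.

In this combination, the points $(z,1)$ have total weight $\beta$, and for them both of $z\pm3v_r$ lie in the support of $\pi$. For each point $(z,0)$, at least one of the two does. Moving the weight to these points displaces the first $d$ coordinates of the combination by $3\gamma v_r$. Here $\gamma$ can be any point of a closed subinterval of $[-1,1]$ of length $2\beta\ge\frac23$. Such an interval contains $\frac13$ or $-\frac13$, which proves the claim.

Now let $h(z)=\prod_{a\le d}29^{-1/2}\cos(\pi z_a/58)$ on $[-29,29]^d$, and let $h=0$ elsewhere. Then $h^2$ is a probability density. The partial derivatives of $h$ are orthogonal in $L^2$, and each has norm $\pi/58$. For $\|w\|_2\le6$, Cauchy–Schwarz gives
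$$\Delta(h^2,w)\le\|h-h(\cdot+w)\|_2\le6\pi/58<\tfrac13.$$
By approximation, we may assume that all $v_k$ lie in $\frac1M\mathbb Z^d$ for an integer $M$. Round a sample of $h^2$ to the nearest point of this lattice. The resulting distribution has finite support in $[-29,29]^d$, has mean zero, and satisfies the hypothesis of the claim. ∎
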